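# Closing the Bracket: A Short Proof of the DARTS Optimality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may answer at any level of a semantic hierarchy can give up specificity to gain accuracy. The DARTS algorithm of Deng, Krause, Berg and Fei-Fei tunes this trade-off by binary search over one dual variable. Their main theorem states that the search converges to an optimal classifier if the vector of exact posterior probabilities has a density, apart from possible mass at the vertices of the simplex. In this work, we give a short, self-contained proof under the same assumption. The classifier at the left end of the search interval earns at least the optimal reward, the one at the right end meets the accuracy guarantee, and the limit inherits both properties. The argument needs neither continuity nor monotonicity of the accuracy curve. It covers arbitrary non-negative rewards and every accuracy guarantee, with the search interval read as unbounded when no error is allowed.

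## 1. Introduction

A recognition system that cannot tell a terrier from a spaniel can still safely say "dog". Deng et al. [3] turn this observation into an optimization problem: earn as much reward for specific answers as possible, subject to a guarantee on accuracy. Their Dual Accuracy Reward Trade-off Search (DARTS) adds a bonus $\lambda$ to the reward of every correct answer and adjusts $\lambda$ by binary search. Why should this find the best of all classifiers?

The answer in [3] treats the search as root finding. One shows that accuracy is a monotone and continuous function of $\lambda$, deduces that some $\lambda^\dagger$ meets the guarantee exactly, and concludes that the corresponding classifier is optimal. Continuity is the hard part. It is obtained by writing accuracy as a sum of integrals over polyhedra that move with $\lambda$.

Our starting point is that *the two ends of the search interval already have, between them, the two properties of an optimal solution.* The left end has enough reward and the right end has enough accuracy. For a single image, the scores of the nodes are finitely many straight lines in $\lambda$. Once the interval excludes the points where these lines cross, one prediction has both the reward of the left end and the accuracy of the right end. Under the density condition of [3], this eventually happens for almost every image.

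Our contributions are: (1) a proof of the optimality theorem of [3], under its original condition, that dispenses with the integral formula, the polyhedra, the continuity and monotonicity of accuracy, and the existence of $\lambda^\dagger$; and (2) a treatment, within the same argument, of boundary cases in which the condition holds but no finite $\lambda^\dagger$ exists. The proof rests on three elementary facts. Distinct lines meet at most once, hyperplanes have zero volume, and probability is continuous along a decreasing sequence of events.

## 2. Related Work

The closest work is [3], to which the problem, the algorithm, its initial interval and the theorem are all due. It builds on the multiplier method of Everett [5] and the framework of Grall-Maës and Beauseroy [6]. We know of no other proof of the theorem. Our comparison is with the proof as outlined in Sec. 4.2 of [3]; we have not seen the details deferred to its supplemental material, and we use none of its lemmas.

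Also close are generalized Neyman–Pearson lemmas for constrained classification. Chzhen et al. [2] obtain an optimal randomized classifier from weak-* compactness and Lagrange duality. For a single constraint, Charusaie and Samadi [1] locate the multiplier through one-sided limits of a monotone function. Denis et al. [4] obtain deterministic fair classifiers by minimizing a convex dual function, assuming that differences of posteriors have no atoms. Our argument differs in two ways: (1) it follows the iterates of the search, without first characterizing an optimum; (2) it uses no duality theorem.

The individual ingredients are known. Eqn. 3 below is Everett's argument [5], and it is standard that a density rules out ties. Narrowing a parameter interval until linear functions no longer cross in it is the idea of Megiddo's parametric search [8]. Solomon et al. [9] use the upper envelope of each example's lines to select informative prediction sets. Keeping two solutions at nearby multipliers, one on each side of a constraint, is familiar from Jain and Vazirani [7]. What we add is the observation that these ideas prove the theorem directly.

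## 3. Formulation

We use the setting of [3]. The hierarchy is a finite directed acyclic graph with nodes $V$, a unique root $\hat v$ and leaves $\mathcal Y$. For a leaf $y$, the set $\pi(y)$ consists of $y$ and its ancestors. A random image $X\in\mathcal X$ has a label $Y\in\mathcal Y$. A prediction $v$ is correct if $v\in\pi(Y)$, in which case it earns a reward $r_v\ge0$. Write $r_{\max}=\max_v r_v$ and

$$q_v(x)=\sum_{y:\,v\in\pi(y)}\Pr(Y=y\mid X=x).$$

In particular, $q_{\hat v}=1$. A classifier is a measurable map $f:\mathcal X\to V$. Conditioning on $X$, its accuracy and reward are

$$\Phi(f)=\mathbb E\,q_{f(X)}(X),\qquad R(f)=\mathbb E\,r_{f(X)}\,q_{f(X)}(X). \tag{1}$$

Given $0\le\epsilon\le1$, the problem is

$$\underset{f}{\text{maximize}}\ \ R(f)\quad\text{subject to}\quad\Phi(f)\ge1-\epsilon. \tag{OP1}$$

We call $f$ *feasible* if it satisfies the constraint, as the constant classifier $\hat v$ does. Let $R^*$ be the supremum of $R$ over feasible classifiers.

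## 4. The DARTS Algorithm

We first recall the algorithm, then examine the two ends of its search interval (Sec. 4.1), and finally prove the theorem (Sec. 4.2).

For $0\le\lambda<\infty$, let

$$f_\lambda(x)\in\operatorname*{argmax}_{v\in V}\ (r_v+\lambda)\,q_v(x), \tag{2}$$

with ties broken in any measurable way, possibly depending on $\lambda$. Algorithm 1 spells out the binary search of [3]. We call $I_n=[a_n,b_n]$ the $n$-th *bracket*.

---

**Algorithm 1** DARTS [3]

1. If $f_0$ is feasible, return it.
2. Set $[a_0,b_0]=[0,\bar\lambda]$, where $\bar\lambda=(r_{\max}(1-\epsilon)-r_{\hat v})/\epsilon$.
3. For $n=0,1,2,\dots$, let $\lambda_n$ be the midpoint of $I_n$.
   - If $0\le\Phi(f_{\lambda_n})-(1-\epsilon)\le\tilde\epsilon$, return $f_{\lambda_n}$.
   - Otherwise form $I_{n+1}$ by moving one end to $\lambda_n$: the right end if $f_{\lambda_n}$ is feasible, the left end if it is not.

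---

Here $\tilde\epsilon\ge0$ is a tolerance. An implementation also caps the number of iterations, and convergence refers to the run without this cap.

In two degenerate cases step 2 does not give a search interval, so we fix conventions.

- If all rewards are zero, then $\bar\lambda$ vanishes (or is $0/0$) and all nodes tie at $\lambda=0$. We take $f_0\equiv\hat v$, and DARTS stops in step 1. Hence $r_{\max}>0$ whenever a search takes place.
- If $\epsilon=0$, we read $\bar\lambda$ as $\infty$, put $f_\infty\equiv\hat v$, and take midpoints on the scale $\lambda/(1+\lambda)\in[0,1]$.

In every run that does not stop, the brackets are nested and shrink to a single point of $[0,\infty]$.

### 4.1. The Two Ends of the Bracket

Taking expectations in Eqn. 2 gives, for every classifier $f$ and every finite $\lambda\ge0$,

$$R(f)+\lambda\Phi(f)\le R(f_\lambda)+\lambda\Phi(f_\lambda). \tag{3}$$

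We use this twice. First, letting $f$ range over the feasible classifiers yields

$$R(f_\lambda)\ge R^*-\lambda\big(\Phi(f_\lambda)-(1-\epsilon)\big). \tag{4}$$

In particular, an infeasible $f_\lambda$ earns at least $R^*$.

Second, suppose that a search takes place and that $\epsilon>0$. Take $f\equiv\hat v$ and use $R\le r_{\max}\Phi$. For any infeasible $f_\lambda$ we get

$$r_{\hat v}+\lambda\le(r_{\max}+\lambda)\,\Phi(f_\lambda)<(r_{\max}+\lambda)(1-\epsilon),$$

which rearranges to $\lambda<\bar\lambda$. Since $f_0$ is infeasible, this shows that $\bar\lambda>0$. It also shows that $f_{\bar\lambda}$ is feasible. For $\epsilon=0$, both facts hold by convention.

The first bracket thus has an infeasible left end and a feasible right end, and step 3 preserves this. Therefore, for every $n$,

$$R(f_{a_n})\ge R^*,\qquad \Phi(f_{b_n})\ge1-\epsilon. \tag{5}$$

### 4.2. Optimality of DARTS

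It remains to pass both inequalities in Eqn. 5 to one classifier. To each node $v$ at an image $x$ we attach the *line*

$$t\mapsto r_vq_v(x)+t\,q_v(x).$$

By choosing a node, a classifier chooses a line, and $f_t$ chooses one that is highest at $t$. By Eqn. 1, *reward is the expected intercept and accuracy is the expected slope*. Intercepts lie in $[0,r_{\max}]$ and slopes in $[0,1]$. Different nodes can share a line, *e.g.*, a parent and its only child with equal rewards. We say that two classifiers *agree* at $x$ if they choose the same line there.

To state the condition of [3], let $Q$ be the vector of posterior probabilities, given $X$, of all leaves but one. It takes values in the simplex $\Delta=\{q\in\mathbb R^{|\mathcal Y|-1}:q\succeq0,\ \|q\|_1\le1\}$. Let $\Delta^\ddagger$ be the set of vertices of $\Delta$, one for each leaf. Each $q_v$ is an affine function of $Q$. At the vertex of the leaf $y$, it equals 1 if $v\in\pi(y)$ and 0 otherwise.

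**Theorem 4.1** (Deng et al. [3]). *Suppose that $Q\in\Delta^\ddagger$ almost surely, or that the law of $Q$ given $Q\notin\Delta^\ddagger$ has a Lebesgue density on $\mathbb R^{|\mathcal Y|-1}$. Then for every $0\le\epsilon\le1$, DARTS, with the conventions above, converges to an optimal solution of OP1. Precisely:*

*(a) If it stops at $f_\lambda$, then $f_\lambda$ is feasible and $R(f_\lambda)\ge R^*-\lambda\tilde\epsilon$. So $f_\lambda$ is optimal if $\lambda=0$ or $\tilde\epsilon=0$.*

*(b) If it never stops, there is an optimal classifier $f^*$ such that, for almost every $x$, $f_{\lambda_n}$ agrees with $f^*$ at $x$ for all large $n$. Moreover, $\Phi(f_{\lambda_n})\to\Phi(f^*)$ and $R(f_{\lambda_n})\to R^*$.*

*Proof.* Part (a) follows from the stopping tests and Eqn. 4. For (b), let $\lambda^*\in[0,\infty]$ be the point to which the brackets shrink. Call $t\in(0,\infty)$ a *crossing* of $x$ if two distinct lines of $x$ meet at $t$. Each image has finitely many crossings.

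**Step 1: a fixed $t\in(0,\infty)$ is almost surely not a crossing.** Distinct lines that meet have different slopes, so a crossing at $t$ requires nodes $u,v$ with

$$(r_u+t)\,q_u=(r_v+t)\,q_v\quad\text{and}\quad q_u\ne q_v. \tag{6}$$

This is impossible at a vertex of $\Delta$, where one side of the equality would be zero and the other positive. If $u$ and $v$ cover the same leaves, it is impossible everywhere. Otherwise $q_u\ne q_v$ at some vertex, so the equality fails there. Being affine in $Q$, it then holds only on a set of Lebesgue measure zero. In all cases Eqn. 6 confines $Q$ to a null set containing no vertex, which has probability zero by hypothesis. There are finitely many pairs $u,v$, so the claim follows.

**Step 2: the brackets lose their crossings.** Let $D_n$ be the set of images with a crossing in $I_n$, and let $p_n=\Pr(X\in D_n)$. These sets decrease. They are measurable, since Eqn. 6 can be solved for $t$. An image has only finitely many crossings, so it lies in every $D_n$ only if $\lambda^*$ is one of them. This has probability zero, by Step 1 if $0<\lambda^*<\infty$ and by definition otherwise. Hence $p_n\to0$.

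**Step 3: the limit inherits from both ends.** Let $x\notin D_n$. No two distinct lines of $x$ meet on the interval $I_n\cap(0,\infty)$, so a single line $\ell$ is highest throughout it. Every $f_t$ with $t$ in this interval chooses $\ell$, including all iterates $f_{\lambda_m}$ with $m\ge n$. Define $f^*(x)=f_{\lambda_k}(x)$ for the least $k$ with $x\notin D_k$, and $f^*(x)=\hat v$ if there is no such $k$. Then $f^*$ is measurable, and outside $D_n$ it agrees with every $f_{\lambda_m}$, $m\ge n$.

For $x\notin D_n$, the line $\ell$ has the same intercept as the line chosen by $f_{a_n}$. Indeed, if $a_n>0$ they are the same line. If $a_n=0$, then $\ell$ is highest for all small $t>0$, so it has the largest intercept, as does the choice of $f_0$.

Symmetrically, $\ell$ has the same slope as the line chosen by $f_{b_n}$. If $b_n<\infty$ they are the same line. If $b_n=\infty$, then $\ell$ is highest for all large $t$, so it has the largest slope, as does the root.

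Taking expectations and using Eqn. 5, we obtain

$$R(f^*)\ge R^*-r_{\max}\,p_n,\qquad\Phi(f^*)\ge1-\epsilon-p_n. \tag{7}$$

Letting $n\to\infty$ shows that $f^*$ is feasible and optimal. Finally, $f_{\lambda_n}$ agrees with $f^*$ outside $D_n$, so their accuracies differ by at most $p_n$ and their rewards by at most $r_{\max}p_n$. □

Note that if ties in Eqn. 2 are broken by a fixed ordering of the nodes, then the predicted node itself is eventually $f^*(x)$, for almost every $x$. When $\epsilon>0$, an implementation may prefer to return $f_{b_n}$, which is always feasible. It also agrees with $f^*$ outside $D_n$, so it has the same limit.

The hypothesis on $Q$ enters only in Step 1. For any distribution, the argument of Step 3 gives Eqn. 7 with $f_{\lambda_n}$ in place of $f^*$. The cost of cutting the search short is thus controlled by the fraction of images that still have a crossing in the bracket.

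## 5. Examples

Three examples show what the proof covers and where its hypothesis matters. Each uses a root with two leaves $y$ and $z$, and $\tilde\epsilon=0$. Unless stated otherwise, the reward is information gain: $r_y=r_z=1$ and $r_{\hat v}=0$.

**Uniform posteriors.** Let $Q$ be uniform on $[0,1]$. The larger leaf posterior $M$ is uniform on $[1/2,1]$, and $f_\lambda$ predicts that leaf when $M>\lambda/(1+\lambda)$. For $\lambda\ge1$ the error rate is $(1+\lambda)^{-2}$. For $0<\epsilon<1/4$, the search therefore reaches or approaches $\lambda=\epsilon^{-1/2}-1$. For $\epsilon=0$, no finite $\lambda$ is feasible. The brackets shrink to $\infty$, and the optimal limit $f^*$ predicts the root almost surely.

**A jump at zero.** Let $X=Y$ be uniform on $\{y,z\}$, and change $r_z$ to 0. The hypothesis holds because $Q\in\Delta^\ddagger$. At the image $z$ all nodes tie when $\lambda=0$, so $f_0\equiv y$ is a valid choice. Then $\Phi(f_0)=1/2$, whereas $\Phi(f_\lambda)=1$ for all $\lambda>0$. With $\epsilon=1/4$, no multiplier meets the guarantee exactly. The theorem still applies: the brackets shrink to 0, and $f^*$ has accuracy 1 and the optimal reward $1/2$. A proof by root finding has to treat this case separately or restrict the rewards or the tie-breaking.

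**An interior atom.** Let $X$ be uniform on $[0,1]$ and independent of $Y$, with $\Pr(Y=y)=3/4$, and let $\epsilon=1/8$. Now the hypothesis fails, and every image has a crossing at $t=3$. The brackets start from $[0,7]$ and shrink to 3 without any midpoint landing on it, so $p_n=1$ throughout. Each iterate has $(\Phi,R)$ equal to $(3/4,3/4)$ or $(1,0)$. Predicting $y$ on half of the images and the root on the rest gives $(7/8,3/8)$, so DARTS does not approach an optimum. This is the kind of discontinuity that [3] warns of.

## 6. Conclusion

We have given a direct proof that DARTS converges to an optimal classifier under the density condition of Deng et al. One inequality shows that the left end of the bracket has enough reward and that the right end starts out feasible. The density condition ensures that, for almost every image, the bracket eventually contains no crossing. The limit then has the properties of both ends.
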